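# Noisy FedProx as a Universal Hierarchical Prior: Bayes-Risk Bounds and a Sharp Threshold at the Global Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Bayesian Federated Learning (FL) seeks to personalise each client almost as well as an oracle that knows the client population. We prove a guarantee of this kind for the simplest model in the FedHB framework of Kim and Hospedales (2025). It has one isotropic Gaussian prior of variance $\sigma^2$ and Gaussian posteriors of fixed variance $\epsilon^2$, so its objective is that of FedProx with weight noise. We consider bounded client functions, labels from a one-parameter exponential family, and global minimisers on a ReLU network, in the limit of many clients, small noise and large width.

Let $\beta=\epsilon^2/\sigma^2$, let $R(k)$ be the oracle's Bayes risk with $k$ examples, and let $I_n=\sum_{k<n}R(k)$. If $\beta>1$ and $\gamma<1/\beta$, then for **every** population the risk with $n$ examples per client is at most a constant times $R(\lfloor\gamma n\rfloor)+(\sqrt{I_n\log n}+\log n)/n$. Both thresholds are sharp. No such bound holds for $\gamma>1/\beta$, and for $\beta<1$ the sampled models are inconsistent for every population with atomless inputs and outputs in the inner half of the allowed range. We also give a finite-sample bound in which the network size is charged to the pooled data. The results are statistical: we do not show that gradient methods reach the optimum.

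## 1 Introduction

An FL client often has too little data to train a network alone. It joins a federation to learn what clients in general look like, and then uses its own examples to find its place among them. The natural benchmark is an oracle that is told the population of clients and applies Bayes' rule.

FedHB (Kim and Hospedales, 2025) is built on this idea. Each client has weights $\theta_i$ drawn from a prior $p(\theta_i|\phi)$, and variational inference splits into client and server steps. Its generalisation bound, however, does not improve with the number of clients $N$. It is informative only when each client has more examples than the network has parameters. Two questions remain. Does the hierarchical objective approach the oracle when local data are scarce? How rich must the prior be, given that populations may be clustered, low-dimensional or of no simple form?

We show that one isotropic Gaussian is rich enough when the backbone is wide, the clients are many and the objective is minimised globally. The deciding quantity is the ratio $\beta$ of posterior variance to prior variance. For example, with $\beta=4/3$, bounded client functions and exponential-family labels, the limiting squared Hellinger risk is at most
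$$2R(\lfloor n/2\rfloor)+O\Big(\frac{\sqrt{I_n\log n}+\log n}{n}\Big)$$
for every population. The leading term is twice the risk of an oracle that sees half of the client's data.

The explanation is that noisy weights form a Gaussian channel, and the proximal penalty is the energy spent on it. The shared weights can decode a nearly optimal code. A client can then select a function from any prior at a price of about $\beta$ per nat of information. Memorising one nat of label noise saves one nat of training loss, so memorisation pays when $\beta<1$. For $\beta>1$, a new oracle inequality turns a small objective into a bound by the Bayes risk.

## 2 Related Work and Our Contributions

### 2.1 Related Work

**Bayesian FL.** The neural-network bounds for **FedHB** and **pFedBayes** (Zhang et al., 2022) are single-client rates. **FedPop** (Kotelevskii et al., 2022) places its population prior on a designated local part of the model. Chakraborty and Bartlett (2024) obtain rates that improve with $N$ for clients that share one regression function. Without weight noise, our objective is essentially that of Dinh et al. (2020), and its local step is that of **FedProx** (Li et al., 2020).

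**Learning a prior.** Baxter (1997) analyses the cumulative risk of well-specified hierarchical Bayes. PAC-Bayesian treatments include Riou et al. (2023) and, for FL, Boroujeni et al. (2024). The fast rates of Riou et al. are the closest to Theorem 1. They trade excess loss against a KL divergence divided by $n$. For the log-loss, that quantity also bounds a cumulative Bayes risk, so it is at least of order $I_n/n$. This can exceed $R(\lfloor n/2\rfloor)$ by an unbounded factor. Localisation (Zhang, 2006; Catoni, 2007) removes logarithmic factors under local conditions on a given prior. We use no such condition. Nor do we assume that the population is identifiable from $n$ examples per client, which fails even for coins (see Li and Yang, 2026).

**Expressive meta-learners and overfitting.** Finn and Levine (2018) show that fine-tuning a deep network can represent general learning rules. Predictors trained on held-out examples can target the oracle directly (Müller et al., 2022). FedHB holds nothing out, and Saunshi et al. (2021) show that such objectives can have poor near-minimisers even for linear representations. Penalty multipliers above one are classical in minimum description length estimation (Barron and Cover, 1991; Zhang, 2006), and Zhu and Srebro (2025) quantify overfitting for worst-case priors. Here the prior over functions is learned, and the multiplier arises from two variances.

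**Coding ideas.** Weight noise as description length goes back to Hinton and van Camp (1993). The rate–distortion and Gaussian-channel readings of the ELBO are also known (Alemi et al., 2018; Yu, 2020). Our construction borrows four devices:

- pulse-position signalling, which attains capacity per unit energy (Verdú, 1990);
- sectioned codewords (Joseph and Barron, 2012);
- selection from a list of prior samples (Li and El Gamal, 2018);
- succinct generation of such a list, as in coding theorems for samplable distributions (Lu et al., 2022).

The treatment of non-identical clients follows a device from empirical Bayes (Zhang, 2009).

### 2.2 Outline of Our Contributions

In the setting of Sec. 3, we prove the following.

1. For any hierarchical prior and variational family, the tempered objective controls the risk relative to the oracle's Bayes risk (Theorem 1).
2. On a large enough ReLU network with small enough noise, noisy FedProx emulates any prior generated by a smaller network, with an explicit overhead (Theorem 2).
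3. For $\beta>1$, near-minimisers therefore satisfy finite-sample Bayes-risk bounds, for participating and for unseen clients (Theorem 3).
4. In the wide, many-client limit, the thresholds $\beta=1$ and $\gamma=1/\beta$ are sharp (Theorem 4).

## 3 Bayesian FL: Setting and Benchmark

**Labels.** Given an output $a$, a label has density $p(y|a)=\exp(ay-A(a))$ with respect to a fixed measure. We assume that $A$ is finite on $\mathbb R$ and $A''>0$. This covers Gaussian, logistic and Poisson regression. Let $\mathcal F$ be the set of measurable functions $[0,1]^{S_x}\to[-B,B]$. For a dataset $D$, write
$$\ell_D(g)=-\sum_{(x,y)\in D}\log p(y|g(x)).$$

**Clients.** The $N$ clients are independent. Client $i$ has a jointly measurable random function $f_i\in\mathcal F$ with law $\pi_i$, and an input distribution $\nu_i$. The $\nu_i$ are i.i.d. and independent of the functions. The dataset $D_i$ consists of $n\ge2$ independent pairs with $x\sim\nu_i$ and $y\sim p(\cdot|f_i(x))$.

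The *population* is $\pi=\frac1N\sum_i\pi_i$. The $\pi_i$ may be point masses, so fixed clients are included. A *generic client* $(f,\nu,D)$ has $f\sim\pi$. We put $\bar\nu=\mathbb E\nu$ and $\ell^*=\mathbb E\,\ell_D(f)$.

**Risk.** Let $d^2_\nu$ be the squared Hellinger distance $1-\int\sqrt{pp'}$ between two label distributions, averaged over $x\sim\nu$. For a backbone $\theta\mapsto f_\theta\in\mathcal F$ and data-dependent posteriors $q_i$, we use the error measure of Kim and Hospedales, averaged over the data:
$$\mathrm{Risk}=\frac1N\sum_{i=1}^N\mathbb E\,\mathbb E_{q_i(\theta_i)}\big[d^2_{\nu_i}(f_{\theta_i},f_i)\big].$$

**The oracle.** Let $\bar p_k(y|x)$ be the posterior predictive distribution under the prior $\pi$, given $k$ examples of a generic client. Define
$$R(k)=\mathbb E\int \mathrm{KL}\big(p(\cdot|f(x))\,\|\,\bar p_k(\cdot|x)\big)\,\nu(dx),\qquad I_n=\sum_{k=0}^{n-1}R(k).$$
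No rule with $k$ examples has smaller KL risk, so $R$ is non-increasing. By the chain rule, $I_n$ is the mutual information $I(f;D)$.

Constants $c,C>0$ depend only on $A$, $B$ and, where present, $\beta$ and $\gamma$. Hellinger and KL losses are comparable on $\mathcal F$ (Appendix A.1). Hence, when all $\pi_i=\pi$, every FL method with outputs in $\mathcal F$ satisfies
$$\mathrm{Risk}\ge cR(n).\tag{1}$$

**The variational objective.** For a hierarchical prior $p=p(\phi)\prod_ip(\theta_i|\phi)$ and a posterior $q=q(\phi)\prod_iq_i(\theta_i)$, let
$$\mathcal L_\beta(q)=\sum_{i=1}^N\mathbb E_{q_i}\big[\ell_{D_i}(f_{\theta_i})\big]+\beta\,\mathrm{KL}(q\|p).\tag{2}$$
At $\beta=1$ this is the negative ELBO of the general FedHB framework.

## 4 Bayesian FL: The Single-Prototype Model

The backbone is a fully connected ReLU network with $L$ hidden layers of width $M$ and output clipped to $[-B,B]$. It has $G$ weights and biases. We take the FedHB mixture model with one prototype:
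$$p(\mu)=\mathcal N(0,s^2I),\quad p(\theta_i|\mu)=\mathcal N(\mu,\sigma^2I),\quad q(\mu)=\mathcal N(r,\epsilon^2I),\quad q_i=\mathcal N(m_i,\epsilon^2I).$$
Kim and Hospedales use $s=1$. With $\xi\sim\mathcal N(0,I_G)$, the negative ELBO is, up to a constant,
$$J(r,m_{1:N})=\sum_{i=1}^N\Big(\mathbb E_\xi\,\ell_{D_i}(f_{m_i+\epsilon\xi})+\frac{\|m_i-r\|^2}{2\sigma^2}\Big)+\frac{\|r\|^2}{2s^2}.\tag{3}$$
A *$\zeta$-minimiser* is a measurable function of the data whose objective is at most $\min J+N\zeta$.

**Client update and personalisation.** Given $r$, a participating or unseen client solves the noisy FedProx problem
$$V(r,D)=\min_m\ \mathbb E_\xi\,\ell_D(f_{m+\epsilon\xi})+\frac{\|m-r\|^2}{2\sigma^2}.\tag{4}$$

**Server update.** Given the $m_i$, the server sets $r=\sum_im_i/(N+\sigma^2/s^2)$.

**Interpretation.** Although (3) has no explicit temperature, it is a tempered objective for a different hierarchical model with the same $q_i$. Appendix A.2 shows that
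$$\mathcal L_\beta=J+\frac{\beta G}{2}\log\Big(1+\frac{Ns^2}{\sigma^2}\Big),\qquad \beta=\frac{\epsilon^2}{\sigma^2}.\tag{5}$$

**Generators.** A *generator* is a family $g_z\in\mathcal F$ indexed by seeds $z\in\{0,1\}^K$, where $K\ge1$. Let $U$ be the uniform law on seeds. The generator has *size* $(K,L_0,M_0,H)$ if $(x,z)\mapsto g_z(x)$ is a clipped ReLU network with $L_0\ge1$ hidden layers of width $M_0$ and parameters bounded by $H\ge1$. It *$\lambda$-approximates* $\pi$ if some coupling of $f\sim\pi$ and $z\sim U$ satisfies
$$\mathbb E\|f-g_z\|^2_{L^2(\bar\nu)}\le\lambda.$$
Every population has such a generator, with $L_0=1$, for every $\lambda>0$ (Appendix A.3). Generators appear only in the analysis.

## 5 Theoretical Analysis

### 5.1 An Oracle Inequality for the Bayes Risk

**Theorem 1 (Oracle inequality).** *Let $\beta>1$, let $0\le n_0<n/\beta$ be an integer, and put $\kappa_0=\max\{1,\frac{(\beta-1)n}{n-\beta n_0}\}$. For any backbone, any hierarchical prior and any data-dependent $q$,*
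$$\mathrm{Risk}\le(1+\kappa_0)R(n_0)+\frac{\kappa_0\,\Gamma}{(\beta-1)n},\qquad \Gamma=\frac{\mathbb E\,\mathcal L_\beta(q)}{N}-\ell^*-\beta I_n.$$

*Proof.* See Appendix B.1. ∎

**Remark.** The oracle's own prior and posterior have objective $\ell^*+\beta I_n$ per client. Only the excess over that value enters the bound, and the information $I_n$ cancels.

For example, let $\phi$ be uniform over a finite set $\Phi$ of priors that contains $\pi$, and leave $q$ unrestricted. Then $\Gamma\le\beta\log|\Phi|/N$ at the optimum. With $\beta=4/3$, the risk is at most $2R(\lfloor n/2\rfloor)+4\log|\Phi|/(Nn)$.

### 5.2 Emulating a Prior with Weight Noise

For an integer $b\ge1$, define
$$\chi_b(I)=\sqrt{I\log n}+\log n+I\Big(\sqrt{\frac{\log n}{b}}+\frac{\log n}{b}\Big).$$

**Theorem 2 (Emulation).** *Fix $\beta>0$ and a generator of size $(K,L_0,M_0,H)$. Suppose that*
$$L\ge L_0+4,\qquad M\ge M_0+S_x+K(K+1)+K2^{b+1},\qquad \epsilon\le\epsilon_0:=(nLMH)^{-C_0L},\tag{6}$$
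*where $C_0$ is an absolute constant. Let $\rho_D$ be any data-dependent law on seeds, and let $I=\mathbb E\,\mathrm{KL}(\rho_D\|U)$. There is a deterministic $r^\circ$ with $\|r^\circ\|_\infty\le1/\epsilon$ such that*
$$\mathbb E\,V(r^\circ,D)\le\mathbb E\,\mathbb E_{z\sim\rho_D}\,\ell_D(g_z)+\beta I+C\chi_b(I).$$

*Proof.* See Appendix B.2. ∎

**Remark.** The first two terms are the objective (2) for the generator's prior and an unrestricted posterior. It matters that the coefficient of $I$ is exactly $\beta$. A larger coefficient would leave a multiple of $I_n$ in $\Gamma$.

### 5.3 Generalisation Error Bound

**Theorem 3 (Generalisation error bound).** *Let $\beta>1$, $0<\gamma<1/\beta$ and $\kappa=\max\{1,\frac{\beta-1}{1-\beta\gamma}\}$. Suppose that $\pi$ is $\lambda$-approximated by a generator for which (6) holds. Every $\zeta$-minimiser $(\hat r,\hat m_{1:N})$ of (3) satisfies*
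$$\mathrm{Risk}\le(1+\kappa)R(\lfloor\gamma n\rfloor)+C\Big[\lambda+\frac{\chi_b(I_n)+\zeta}{n}+\frac{G}{Nn}\Big(\log\big(1+\tfrac{Ns^2}{\sigma^2}\big)+\frac1{s^2\epsilon^2}\Big)\Big].\tag{7}$$
*Suppose also that all $\pi_i=\pi$ and $N\ge G$. An unseen generic client that solves (4) at $\hat r$ satisfies the same bound with the additional term $C\sqrt{G/N}\,\log(2+N^2ns^2/\epsilon^2)$.*

*Proof.* See Appendix B.3. ∎

**Remark.** Take $b=1$, $\epsilon=\epsilon_0$, $s=1/\epsilon$ and $\zeta=0$. The backbone then needs only four more layers and $S_x+O(K^2)$ more units per layer than the generator. Since $R(\lfloor\gamma n\rfloor)\le I_n/(\gamma n)$, we obtain
$$\mathrm{Risk}\le C\Big[\lambda+\frac{(I_n+1)\log n}{n}+\frac{GL\log(NnLMH)}{Nn}\Big].$$
The bound of Kim and Hospedales has a term of order $GL/n$, up to logarithms. Here the network is charged to all $Nn$ examples, and each client pays only for the information that distinguishes it within the population.

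### 5.4 Sharp Thresholds

Let all $\pi_i=\pi$, and fix $L\ge5$, $s>0$ and $\beta$. For any measurable choice of exact minimisers of (3), define
$$\mathrm{Risk}^+(\pi,n)=\limsup_{M\to\infty}\ \limsup_{\epsilon\to0}\ \limsup_{N\to\infty}\ \mathrm{Risk},$$
where $\sigma^2=\epsilon^2/\beta$. Define $\mathrm{Risk}^-(\pi,n)$ in the same way with lower limits.

**Theorem 4 (Sharp thresholds).**

*(a) If $\beta>1$ and $0<\gamma<1/\beta$, then every population satisfies*
$$\mathrm{Risk}^+(\pi,n)\le(1+\kappa)R(\lfloor\gamma n\rfloor)+C\,\frac{\sqrt{I_n\log n}+\log n}{n}.$$
*In particular, $\mathrm{Risk}^+(\pi,n)\to0$ as $n\to\infty$.*

*(b) If $0<\beta<1$, then $\liminf_n\mathrm{Risk}^-(\pi,n)\ge c>0$ whenever, almost surely, $|f|\le B/2$ and $\nu$ is atomless.*

*(c) If $\beta>1$ and $1/\beta<\gamma\le1$, there are populations $\pi^{(n)}$ with uniform inputs for which $R(\lfloor\gamma n\rfloor)\to0$ but $\liminf_n\mathrm{Risk}^-(\pi^{(n)},n)>0$.*

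*Proof.* See Appendix B.4. ∎

**Remark (optimality).** Suppose that the oracle learns no faster than parametrically, in the sense that $(k+1)R(k)\le C'nR(n)$ for all $k<n$. Then $I_n=O(nR(n)\log n)$, and (a) gives
$$\mathrm{Risk}^+(\pi,n)=O\Big(R(n)+\frac{\log^2n}{n}\Big).$$
This matches the lower bound (1) for the given population, up to a constant and the additive term. In Theorem 3, $b=\lceil\log^3n\rceil$ already makes $\chi_b(I_n)/n$ this small, at quasi-polynomial extra width. If $I_n=O(nR(n))$, as when $R(k)\asymp k^{-a}$ with $0<a<1$, then $b=\lceil\log n\rceil$ and polynomial extra width suffice.

**Remark (scope).** Part (b) applies even when all clients have the same function. Parts (b) and (c) concern the models sampled from $q_i$, as in the definition of the risk. The experiments of Kim and Hospedales use $\beta=10^{-7}$, but with few clients and a limited number of SGD steps, so the theorem makes no claim about them.

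## 6 Conclusion

For wide backbones, small noise and many clients, the global optimum of the single-prototype FedHB objective competes with the Bayes oracle of every bounded population, provided that $\epsilon>\sigma$. In the worst case it makes use of a fraction $\sigma^2/\epsilon^2$ of each client's data. When $\epsilon<\sigma$, it fits label noise.

Our construction uses weights as large as $1/\epsilon$, and we do not know whether block-coordinate descent finds a solution of comparable value. The boundary cases $\beta=1$ and $\gamma=1/\beta$ also remain open.

---

# Appendix

**Table of Contents**

- Detailed Derivations (Sec. A)
- Proofs of the Theorems (Sec. B)

## A Detailed Derivations

### A.1 Elementary Bounds

We use the Donsker–Varadhan (DV) inequality $\mathbb E_qh\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^h$.

The KL divergence from $p(\cdot|a)$ to $p(\cdot|a')$ is $A(a')-A(a)-A'(a)(a'-a)$. Their squared Hellinger distance is
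$$1-\exp\Big\{A\big(\tfrac{a+a'}2\big)-\tfrac{A(a)+A(a')}2\Big\}.$$
On $[-B,B]$, both lie between $c(a-a')^2$ and $C(a-a')^2$. For arbitrary label distributions, $d_\nu$ obeys the triangle inequality, and $d_\nu^2$ is at most half of the averaged KL divergence.

Put $A_1=\max_{|a|\le B}|A'(a)|$ and $\Delta(D)=(2B+1)\sum_j(|y_j|+A_1)$. For $g,g'\in\mathcal F$,
$$|\ell_D(g)-\ell_D(g')|\le\sum_j(|y_j|+A_1)\,|g(x_j)-g'(x_j)|\le\Delta(D)\min\{1,\|g-g'\|_\infty\}.\tag{8}$$
Since $A$ is finite everywhere, Jensen's inequality gives $\mathbb Ee^{2\Delta/n}\le C$. In particular, $\mathbb E\Delta^2\le Cn^2$.

### A.2 Derivation of (5)

Take the prior $\mu\sim\mathcal N(0,\beta s^2I)$ and $\theta_i|\mu\sim\mathcal N(\mu,\epsilon^2I)$. Keep $q_i=\mathcal N(m_i,\epsilon^2I)$, and take $q(\mu)=\mathcal N(r,vI)$ with $1/v=N/\epsilon^2+1/(\beta s^2)$. Then
$$\mathrm{KL}(q\|p)=\sum_i\frac{\|m_i-r\|^2+Gv}{2\epsilon^2}+\frac{\|r\|^2+Gv}{2\beta s^2}-\frac G2+\frac G2\log\frac{\beta s^2}{v}.$$
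The terms containing $Gv$ sum to $G/2$, and $\beta s^2/v=1+Ns^2/\sigma^2$. Multiplying by $\beta$ and adding the expected losses gives (5).

### A.3 Existence of Generators

The space $L^2(\bar\nu)$ is separable and $f$ is bounded. Thus $f$ can be approximated in mean square by a function of $f$ that takes finitely many values in $\mathcal F$. Round the probabilities of these values to multiples of $2^{-K}$. For large $K$, this gives a generator and a coupling with arbitrarily small error.

ReLU networks with one hidden layer are dense in $L^1$ and $L^2$ of any finite Borel measure on a compact set. This follows from their uniform density in the continuous functions (Leshno et al., 1993). Apply it to $\bar\nu\otimes U$, noting that clipping cannot increase the error.

## B Proofs of the Theorems

### B.1 Oracle Inequality

The proof compares $f_\theta$ with the oracle's sequential predictions. The first $n_0$ examples receive weight one, which cancels the oracle's early losses. Averaging over orderings then restores the uniform weight $1/\beta$.

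*Proof of Theorem 1.* Assume that $\mathbb E\,\mathrm{KL}(q\|p)<\infty$, as otherwise there is nothing to prove. Put
$$\alpha=\frac{n/\beta-n_0}{n-n_0}\in(0,1).$$
Let $\alpha_k=1$ for $0\le k<n_0$, and $\alpha_k=\alpha$ for $n_0\le k<n$. Then
$$\sum_k\alpha_k=\frac n\beta,\qquad(1-\alpha)(n-n_0)=\frac{(\beta-1)n}{\beta},\qquad\min\{\alpha,1-\alpha\}=\frac{1-\alpha}{\kappa_0}.\tag{9}$$

**Step 1: one client.** For an ordered dataset, define
$$c_k(\theta)=-\log\iint p(y|f_\theta(x))^{\alpha_k}\,\bar p_k(y|x)^{1-\alpha_k}\,dy\,\nu(dx),$$
$$W(\theta;\nu,D)=\sum_{k=0}^{n-1}\Big[\alpha_k\log\frac{p(y_{k+1}|f_\theta(x_{k+1}))}{\bar p_k(y_{k+1}|x_{k+1})}+c_k(\theta)\Big].$$
Here $dy$ denotes the base measure. Note that $c_k=0$ for $k<n_0$.

For a generic client, $f$ and $\nu$ are independent. Given $\nu$ and the first $k$ examples, the next example therefore has law $\nu(dx)\bar p_k(y|x)\,dy$. So the exponential of each summand has conditional mean one, and $\mathbb Ee^W=1$ for each fixed $\theta$.

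Let $\overline W$ be the average of $W$ over the $n!$ orderings of $D$. By exchangeability and Jensen's inequality, $\mathbb Ee^{\overline W}\le1$.

**Step 2: all clients.** Put $e_\phi(\nu,D)=\int e^{\overline W(\theta;\nu,D)}p(d\theta|\phi)$. The law of a generic client is the average of the laws of the $N$ clients. Independence and the AM–GM inequality give, for every $\phi$,
$$\mathbb E\prod_ie_\phi(\nu_i,D_i)\le\Big(\frac1N\sum_i\mathbb E\,e_\phi(\nu_i,D_i)\Big)^N\le1.$$
Apply DV to $\sum_i\overline W(\theta_i;\nu_i,D_i)$, take expectations, and apply Jensen's inequality to the logarithm. This yields
$$\sum_i\mathbb E\,\mathbb E_{q_i}\overline W(\theta_i;\nu_i,D_i)\le\mathbb E\,\mathrm{KL}(q\|p).\tag{10}$$

**Step 3: cancellation.** Let $\langle\cdot\rangle$ denote the average over the client index $i$, all data, $\theta_i\sim q_i$ and an independent uniform ordering.

Each example has average weight $1/\beta$. The model's log-likelihood therefore contributes $-\langle\ell_D(f_\theta)\rangle/\beta$ to $\langle W\rangle$. The oracle's terms do not involve $\theta$, and
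$$\big\langle-\log\bar p_k(y_{k+1}|x_{k+1})\big\rangle=\ell^*/n+R(k).$$
Dividing (10) by $N$ gives
$$\sum_{k\ge n_0}\langle c_k\rangle\le\frac{\mathbb E\mathcal L_\beta}{\beta N}-\frac{\ell^*}\beta-\sum_k\alpha_kR(k)=\frac\Gamma\beta+(1-\alpha)\sum_{k\ge n_0}R(k).\tag{11}$$

**Step 4: Hellinger distance.** By Hölder's inequality, $c_k$ is concave in its exponent. It vanishes at exponents $0$ and $1$. At $1/2$ it equals $-\log(1-d_\nu^2(f_\theta,\bar p_k))$. Hence, for $k\ge n_0$,
$$c_k\ge2\min\{\alpha,1-\alpha\}\,d_\nu^2(f_\theta,\bar p_k).$$
Together with (9), (11) and the monotonicity of $R$, this gives
$$\frac1{n-n_0}\sum_{k\ge n_0}\big\langle d_\nu^2(f_\theta,\bar p_k)\big\rangle\le\frac{\kappa_0}2\Big(R(n_0)+\frac{\Gamma}{(\beta-1)n}\Big).$$
Finally, $d_\nu^2(f_\theta,f)\le2d_\nu^2(f_\theta,\bar p_k)+2d_\nu^2(\bar p_k,f)$, and $\langle2d_\nu^2(\bar p_k,f)\rangle\le R(k)$. Averaging over $k\ge n_0$ completes the proof. ∎

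### B.2 Emulation

*Proof of Theorem 2.* We order the seeds so that a good one appears early, encode its index in the biases, and decode it with the shared weights.

**Step 1: a list of seeds.** Draw $z\sim\rho_D$. Let
$$\mathcal S=\{z':\ell_D(g_{z'})\le\ell_D(g_z)\},\qquad P=U(\mathcal S).$$
If $z$ were uniform instead, we would have $\Pr(P\le t)\le t$. This would give $\mathbb EP^{-a}\le1/(1-a)$ for $0<a<1$. Apply DV for each $D$ with $a=(I+1)/(I+2)$, and average:
$$\mathbb E\log\frac1P\le\frac{I+2}{I+1}\big(I+\log(I+2)\big)\le I+\log(I+2)+2.$$

Identify the seeds, and the binary expansions of $0,\dots,2^K-1$, with the field $\mathbb F_{2^K}$. Set $z_j=w_1j+w_0$, where $w_0$ is uniform and $w_1$ is uniform among the nonzero elements, independently of everything else. This lists every seed once. For $j\ne j'$, the pair $(z_j,z_{j'})$ is uniform over distinct pairs.

Given $\mathcal S$, the number of its members among the first $t\le2^K$ seeds has mean $tP$ and variance at most $tP$. Let $j^*$ be the first index with $z_{j^*}\in\mathcal S$. Chebyshev's inequality gives
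$$\Pr(j^*+1>t\mid\mathcal S)\le\frac2{tP}\qquad\text{for all real }t\ge1.$$
Integrating, $\mathbb E[\log(j^*+1)\mid\mathcal S]\le\log(2/P)+1$. We can therefore fix $(w_0,w_1)$ so that
$$\bar\Lambda:=\mathbb E\log(j^*+1)\le I+\log(I+2)+4.\tag{12}$$
By construction, $\ell_D(g_{z_{j^*}})\le\ell_D(g_z)$.

Let $K'=\min\{K,n^2\}$. The client chooses $j=j^*$ if $j^*<2^{K'}$, and $j=0$ otherwise. The second case requires $K'=n^2$, so it has probability at most $\bar\Lambda/(n^2\log2)$ by Markov's inequality. By (8) and Cauchy–Schwarz,
$$\mathbb E\,\ell_D(g_{z_j})\le\mathbb E\,\ell_D(g_z)+C\sqrt{\bar\Lambda}.\tag{13}$$

**Step 2: a code for the index.** Split the $K'$ lowest binary digits into consecutive sections of $b$ digits, of which the highest may be shorter. Create one *pulse unit* for each section and each nonzero value $a$ of that section. Give it the threshold
$$\tau_a=\sqrt{2\log(an^3)}.$$
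A unit is *active* if its section of $j$ has value $a$. Its amplitude is $u=\tau_a+1+\sqrt{6\log n}$ if it is active, and $u=0$ otherwise. With standard normal noise $\xi$, the unit is decoded as
$$(u+\xi-\tau_a)_+-(u+\xi-\tau_a-1)_+.\tag{14}$$

For an inactive unit, (14) differs from $0$ with probability at most $1/(an^3)$. In a section with $b'$ digits, $\sum_a1/a\le b'$. So these probabilities sum to at most $K'/n^3\le1/n$.

For each of the at most $n^2$ active units, (14) differs from $1$ with probability at most $n^{-3}$. All units are thus decoded exactly with probability at least $1-2/n$.

Next we bound the energy of the vector $\mathbf u$ of amplitudes. Write $\Lambda=\log(j+1)$. The number of active units is $v\le1+2\Lambda/b$. The product of their values is at most $j+1$, so $\sum\log a\le\Lambda$. Each active amplitude is at most $\sqrt{2\log a}+C\sqrt{\log n}$. By Cauchy–Schwarz,
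$$\tfrac12\|\mathbf u\|^2\le\Lambda+C\sqrt{v\Lambda\log n}+Cv\log n\le\Lambda+C\chi_b(\Lambda).$$
The function $\chi_b$ is increasing and concave. By (12), $\bar\Lambda\le2I+5$ and $\bar\Lambda\le I+C\chi_b(I)$. Hence
$$\mathbb E\,\tfrac12\|\mathbf u\|^2\le I+C\chi_b(I).\tag{15}$$

**Step 3: the shared network.** Define $r^\circ$ as follows. All unspecified parameters are zero.

- Layer 1 computes $\sqrt\epsilon\,x$.
- Layer 2 copies $\sqrt\epsilon\,x$. It also contains the pulse units, at most $K2^b$ of them, with zero incoming weights and biases.
- Layer 3 recovers $x$ with weights $\epsilon^{-1/2}$. For each pulse unit with output $h$, it computes $(h/\epsilon-\tau_a)_+$ and $(h/\epsilon-\tau_a-1)_+$.
- Layer 4 copies $x$ and computes the hinges described next.
- The next $L_0$ layers and the output layer apply the generator. Any spare hidden layers copy their nonnegative inputs.

The index $j$ is the XOR of its shifted sections, and $j\mapsto z_j$ is affine over $\mathbb F_2$. So each bit of $z_j$ is the parity of an integer $t\in\{0,\dots,K+1\}$ that is an affine function of the indicators (14), with coefficients in $\{0,1\}$. On this range,
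$$\operatorname{parity}(t)=t_++2\sum_{l=1}^K(-1)^l(t-l)_+.$$
Layer 4 holds these $K(K+1)$ hinges. Their linear combinations are absorbed into the generator's first layer. The widths are permitted by (6).

The client forms $m$ from $r^\circ$ by setting the biases of the pulse units to $\epsilon\mathbf u$. Its penalty is
$$\frac{\|m-r^\circ\|^2}{2\sigma^2}=\frac\beta2\|\mathbf u\|^2.\tag{16}$$

**Step 4: noise in the other parameters.** With probability at least $1-1/n$, every coordinate of $\xi$ is at most $T=\sqrt{2\log(2Gn)}$ in absolute value. We work on this event.

Choose $Q\ge4$ to bound $M+1$, all parameters of $r^\circ$ from layer 4 onward, and $T+1$ plus the largest possible amplitude. Since $a<2^{n^2}$, we may take $Q$ to be an absolute multiple of $nLMH$. Put $\eta=Q^2\sqrt\epsilon$. For large $C_0$, we have $\eta\le1$ and $\|r^\circ\|_\infty\le1/\epsilon$. The following bounds hold coordinatewise for all $x$.

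In layer 1, noise changes each output by at most $\epsilon Q^2=\eta\sqrt\epsilon$. All outputs are at most $2\sqrt\epsilon$.

In layer 2, the copies are within $2\eta\sqrt\epsilon$ of $\sqrt\epsilon\,x$. The noisy incoming weights of a pulse unit contribute at most $\epsilon TM\cdot2\sqrt\epsilon\le2\eta\epsilon$. Its output is therefore within $2\eta\epsilon$ of $\epsilon(u+\xi)_+$, where $\xi$ is its bias noise. All outputs are at most $1$.

In layer 3, the outputs are consequently within $3\eta$ of their ideal values. These values are $x$, the two hinges in (14), or zero, and are at most $Q$.

For $l\ge3$, let $e_l$ be the largest error in layer $l$. The ideal outputs are bounded by $a_l=Q^{2(l-3)+1}$, and
$$e_{l+1}\le M(Q+\epsilon T)e_l+\epsilon T(Ma_l+1)\le2Q^2e_l+\eta a_l.$$
So $e_l+\eta a_l$ grows by a factor of at most $2Q^2$ per layer. The final error is at most $(2Q^2)^{L+2}\sqrt\epsilon$. This is at most $1/n$ when $C_0$ is large enough.

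Combining this with Step 2, we have $\|f_{m+\epsilon\xi}-g_{z_j}\|_\infty\le1/n$ with probability at least $1-3/n$. By (8),
$$\mathbb E_\xi\,\ell_D(f_{m+\epsilon\xi})\le\ell_D(g_{z_j})+4\Delta(D)/n.$$
The minimum $V(r^\circ,D)$ is at most the average over $z$ of the cost of this $m$. Taking expectations and using (13), (15) and (16) proves the theorem. ∎

### B.3 Generalisation Error Bound

*Proof of Theorem 3.* **Participating clients.** Couple $z$ and $f$ as in the definition of $\lambda$-approximation. Draw $\nu$ independently, and generate $D$ from $(f,\nu)$. Let $\rho_D$ be the conditional law of $z$ given $D$. By data processing and Appendix A.1,
$$\mathbb E\,\mathrm{KL}(\rho_D\|U)=I(z;D)\le I_n,\qquad\mathbb E\,\ell_D(g_z)\le\ell^*+Cn\lambda.$$
Comparing with the point $r^\circ$ of Theorem 2 gives
$$\frac{\mathbb EJ(\hat r,\hat m_{1:N})}N\le\ell^*+\beta I_n+Cn\lambda+C\chi_b(I_n)+\zeta+\frac{G}{2Ns^2\epsilon^2}.\tag{17}$$
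Use (5) to bound $\Gamma$, and apply Theorem 1 with $n_0=\lfloor\gamma n\rfloor$. Since $\kappa_0\le\kappa$, we obtain (7).

**Unseen clients.** Let $\tilde V(r,D)=(V(r,D)-\ell_D(0))/n$ and $\tilde v(r)=\mathbb E\tilde V(r,D)$. By (8), $|\tilde V|\le\Delta/n$. The exponential moment of $\Delta/n$ then gives
$$\log\mathbb E\,e^{t(\tilde v(r)-\tilde V(r,D))}\le Ct^2\qquad(0<t\le1).$$
Translating $r$ and $m$ by $w$ preserves the penalty in (4). It moves the law of the noisy weights by at most $\|w\|/\epsilon$ in total variation. Hence
$$|\tilde V(r+w,D)-\tilde V(r,D)|\le\frac{\Delta(D)\|w\|}{n\epsilon}.\tag{18}$$

Apply DV to $t\sum_i(\tilde v(r)-\tilde V(r,D_i))$, with posterior $\mathcal N(\hat r,\frac{\epsilon^2}NI)$ and prior $\mathcal N(0,(\frac{ns^2}t+\frac{\epsilon^2}N)I)$. Their divergence is at most
$$\frac{t\|\hat r\|^2}{2ns^2}+\frac G2\log\Big(1+\frac{Nns^2}{t\epsilon^2}\Big).$$
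By (18), replacing the posterior by its mean costs at most $C\sqrt{G/N}$ in expectation, in both the empirical and the population average. Taking $t=\sqrt{G/N}$ gives, for the unseen dataset $D^p$,
$$\mathbb EV(\hat r,D^p)\le\frac1N\mathbb E\Big[\sum_iV(\hat r,D_i)+\frac{\|\hat r\|^2}{2s^2}\Big]+Cn\sqrt{\frac GN}\log\Big(2+\frac{N^2ns^2}{\epsilon^2}\Big).$$
The bracket is at most $J(\hat r,\hat m_{1:N})$, so (17) applies.

Now condition on $\hat r$, and use Theorem 1 for one client with the fixed prior $\mathcal N(\hat r,\epsilon^2I)$. That client's objective (2) equals $V(\hat r,D^p)$. The bound is affine in $\Gamma$, so averaging over $\hat r$ completes the proof. ∎

### B.4 Sharp Thresholds

Throughout, $\overline{\lim}$ denotes the iterated upper limit in the definition of $\mathrm{Risk}^+$. By (5), $\mathbb E\mathcal L_\beta/N$ and $\mathbb EJ/N$ have the same value under $\overline{\lim}$.

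*Proof of Theorem 4(a).* Fix $\lambda$ and $b$, and take a generator with $L_0=1$ from Appendix A.3. Condition (6) holds for all large $M$ and all sufficiently small $\epsilon$. The last term of (7) vanishes as $N\to\infty$. Letting $\lambda\to0$ and $b\to\infty$ gives the bound.

The oracle's expected cumulative loss is $\ell^*+I_n$. It is at most that of the uniform mixture over seeds, so $I_n\le K\log2+Cn\lambda$. Since $\lambda$ is arbitrary, $I_n/n\to0$. By monotonicity, $R(k)\to0$ as well. ∎

*Proof of Theorem 4(b).* We show that the optimum lies below $\ell^*$ by a multiple of $n$, and that only inaccurate models can achieve this.

**Step 1: the value of the objective.** Let $g$ be any generator, not necessarily a network, and put
$$\Psi_g(D)=-\beta\log\mathbb E_{z\sim U}\,e^{-\ell_D(g_z)/\beta}.$$
The Gibbs law $\rho_D\propto e^{-\ell_D(g_z)/\beta}$ satisfies
$$\mathbb E_{\rho_D}\ell_D(g_z)+\beta\,\mathrm{KL}(\rho_D\|U)=\Psi_g(D),\qquad\mathrm{KL}(\rho_D\|U)\le\Delta(D)/\beta.$$
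By Appendix A.3, a network $g'$ with one hidden layer can make $\sum_z\|g_z-g'_z\|_{L^1(\bar\nu)}$ arbitrarily small. By (8), the expected loss under $\rho_D$ then changes arbitrarily little. Theorem 2 with $b\to\infty$ gives
$$\overline{\lim}\ \frac{\mathbb E\min J}N\le\mathbb E\Psi_g(D)+C\sqrt{n\log n}.\tag{19}$$

**Step 2: a generator that memorises.** Fix $0<t\le\min\{1,B/2\}$. Choose a list of $2^{K_1}$ functions bounded by $B/2$, and a member $\tilde f$ of the list depending on $f$, such that
$$\mathbb E\|f-\tilde f\|_{L^1(\bar\nu)}\le t^3.$$
Here $K_1$ does not depend on $n$. Partition the input cube into small cells. A seed selects a function from the list and adds $+t$ or $-t$ to it on each cell.

If the $n$ inputs lie in distinct cells, the average over signs factorises. Keeping only the seeds that select $\tilde f$ gives
$$\Psi_g(D)\le\beta K_1\log2+\ell_D(\tilde f)-\sum_j\psi(\tilde f(x_j),y_j),$$
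where
$$\psi(a,y)=-\frac{A(a+t)+A(a-t)-2A(a)}2+\beta\log\cosh\frac{ty-\frac12\big(A(a+t)-A(a-t)\big)}{\beta}.$$
Let $y\sim p(\cdot|a_0)$, which has variance $A''(a_0)$. Since $\log\cosh v\ge v^2/2-v^4/12$,
$$\mathbb E\,\psi(a,y)\ge\frac{t^2}2\Big(\frac1\beta-1\Big)A''(a_0)-Ct^2|a-a_0|-Ct^3.$$
Also, $\mathbb E\ell_D(\tilde f)\le\ell^*+Cnt^3$ by (8).

The inputs are almost surely distinct. As the cells shrink, the contribution of the event that two inputs share a cell therefore vanishes, by dominated convergence. Choose $t$ small in terms of $A,B,\beta$ only. Then (19) gives, for all large $n$,
$$\overline{\lim}\ \frac{\mathbb E\min J}N\le\ell^*-cn.\tag{20}$$

**Step 3: a small objective forces a large risk.** For $a,a_0\in[-B,B]$, Taylor's theorem gives
$$\mathbb E_{y\sim p(\cdot|a_0)}\Big(\frac{p(y|a)}{p(y|a_0)}\Big)^{1/\beta}=\exp\Big\{A\Big(a_0+\frac{a-a_0}\beta\Big)-A(a_0)-\frac{A(a)-A(a_0)}\beta\Big\}\le1+C(a-a_0)^2.$$
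So for fixed $\theta$, conditionally on $(f_i,\nu_i)$,
$$\mathbb E\exp\Big\{\frac{\ell_{D_i}(f_i)-\ell_{D_i}(f_\theta)}\beta-Cn\,d^2_{\nu_i}(f_\theta,f_i)\Big\}\le1.$$
Multiply over clients and apply DV with the prior of Appendix A.2. We obtain
$$Cn\,\mathrm{Risk}\ge\frac1\beta\Big(\ell^*-\frac{\mathbb E\mathcal L_\beta}N\Big).$$
The claim follows from (20). ∎

*Proof of Theorem 4(c).* We use Shannon's random coding theorem in the following form (Gallager, 1968). Take a memoryless binary-input channel with mutual information $\iota$ under uniform input. For codes with i.i.d. uniform symbols and limiting rate below $\iota$, the average decoding error tends to zero with the block length.

**Step 1: the population.** Let $\iota$ be this mutual information for the channel $\pm\mapsto p(\cdot|\pm t)$. Let
$$\iota'=\max_\pm\mathrm{KL}\big(p(\cdot|\pm t)\,\|\,p(\cdot|0)\big).$$
Both divergences equal $A''(0)t^2/2+O(t^3)$. Their average exceeds $\iota$ by the divergence of the equal mixture from $p(\cdot|0)$. That divergence is $O(t^4)$, because the first-order terms cancel in the chi-squared divergence. Thus $\iota'/\iota\to1$ as $t\to0$. Since $\gamma>1/\beta$, we can fix $t\le B$ and $\varrho$ with
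$$\iota'/\beta<\varrho<\gamma\iota.$$

Partition the cube into cells of equal volume. Draw $\lceil e^{\varrho n}\rceil$ functions with independent uniform values $\pm t$ on the cells. For fixed $n$, as the number of cells grows, two events have probability tending to one:

- every two functions disagree on at least a third of the cube;
- the first $\lfloor\gamma n\rfloor$ inputs lie in distinct cells.

On the second event, the labels are the channel output of a random code with limiting rate $\varrho/\gamma<\iota$. We can therefore fix, for each $n$, a separated list whose members are identified from $\lfloor\gamma n\rfloor$ examples with average error $o(1)$. Let $\pi^{(n)}$ be uniform on this list. Predicting with the decoded function shows that $R(\lfloor\gamma n\rfloor)\to0$.

**Step 2: the optimum retains too little information.** Compare with $r=m_i=0$. As $\epsilon\to0$, the network output tends to zero, so
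$$\overline{\lim}\ \mathbb E\mathcal L_\beta/N\le\ell^*+n\iota'.$$

For a lower bound, draw $\theta_i\sim q_i$. The datasets are independent, and $\theta_i$ is conditionally independent of $f_i$ given $D_i$. Hence
$$\mathbb E\,\mathrm{KL}(q\|p)\ge I(\theta_{1:N};D_{1:N})\ge\sum_iI(\theta_i;D_i)=\sum_i\big[I(\theta_i;f_i)+I(\theta_i;D_i|f_i)\big].$$
Likelihood ratios have mean one, so DV conditional on $f_i$ gives
$$\mathbb E\big[\ell_{D_i}(f_i)-\ell_{D_i}(f_{\theta_i})\big]\le I(\theta_i;D_i|f_i).$$
As $\beta>1$, it follows that $\mathbb E\mathcal L_\beta\ge N\ell^*+\beta\sum_iI(\theta_i;f_i)$. Therefore
$$\overline{\lim}\ \frac1N\sum_iI(\theta_i;f_i)\le\frac{n\iota'}\beta.$$

Decode $f_i$ by the member of the list nearest to $f_{\theta_i}$ in $L^2$. By Fano's inequality, the lower limit of the average error probability is at least
$$1-\frac{\iota'}{\beta\varrho}-\frac{\log2}{\varrho n}.$$
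This is bounded away from zero for large $n$. An error implies $\|f_{\theta_i}-f_i\|_{L^2}\ge t/\sqrt3$, and hence $d_\nu^2(f_{\theta_i},f_i)\ge ct^2$. ∎
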